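# EXACT BALANCE IN NEARLY SINGLE-EXPONENTIAL TIME FOR LINEAR MATROIDS WITH FEW LABELS, WITH AN APPLICATION TO GROUP-LIMITED ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group-limited mixture-of-experts router can be kept close to its load targets by the rounding method for degree-bounded matroid bases. We study the cost of meeting such targets exactly. The general problem asks for a cheapest basis of an $n$-element matroid under $m$ linear constraints, with integer coefficients of absolute value at most $\Delta$. For linear matroids, the best known fixed-parameter running time is $(m\Delta)^{O(m^2)}\mathrm{poly}(n)$, even without costs. We make the exponent nearly linear in $m$ when the elements carry few *labels*, that is, few distinct pairs of a coefficient vector and a cost. With $D$ labels and integer costs written in unary, our randomised algorithm runs in time $2^{O(m\log^3(2m\Delta D))}$ times a polynomial. It also allows any polyhedral convex penalty on the $m$ loads. The algorithm rests on a structure theorem for all matroids: one short list, independent of the target, approximately predicts all but $O(m\log(2m\Delta))$ label counts of an optimal basis. For routing over $N$ groups, we find the best exactly balanced routing in time $2^{O(N\log^3N)}$ times a polynomial, even under any number of nested caps on rerouted tokens. This bound assumes a constant group limit, and integer scores and a number of experts per token that are polynomial in $N$. For arbitrary scores, we keep exact balance and approximate the least score loss within a factor $1+\varepsilon$.

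## 1 INTRODUCTION

In group-limited routing, the experts of a mixture-of-experts (MoE) layer form $N$ groups, and a token may use $K$ experts from no more than $M$ of them (DeepSeek-AI, 2024). The groups run in parallel, so one wants the highest-scoring routing that gives each group its target load. Anonymous (2027) poses this problem and solves a relaxed version. Their router reaches the score of a linear programme (LP) and misses each target by at most $2K-2$ assignments. For the exact problem they prove NP-hardness, and they give a dynamic programme whose table grows as the $(N-1)$-th power of the batch size.

Their rounding comes from the theory of degree-bounded matroids (Király et al., 2012), and matroids also describe a second requirement. A router that balances a batch changes the routes of one request because of the others. A provider may therefore cap the number of rerouted tokens of each request and each customer. There can be as many caps as tokens, which is too many for a table. Nested caps, however, form a single linear matroid.

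This leads to a general question: how fast can one optimise over the bases of a matroid under $m$ exact constraints? For linear matroids, Eisenbrand, Rohwedder & Węgrzycki (2024) decide feasibility in time $(m\Delta)^{O(m^2)}\mathrm{poly}(n)$. The square has a geometric cause. An exact solution can be exponentially far, in $m$, from the LP solution (Berndt et al., 2021), and searching that far in $m$ dimensions multiplies the exponent by $m$. Rohwedder & Węgrzycki (2025) avoid the square when there are few distinct variables and each is confined to an interval. Their method expands every interval in binary, which needs the variables to be bounded independently. Rank constraints tie the variables together.

We remove the square for linear matroids with few labels. Instead of searching a large region around the LP solution, we compute a short list of centres, one of which is polynomially close to an optimum. Three observations make this possible.

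1. An optimum admits no short improving exchange. The directions in which it has room to move can therefore be *learned* from few examples.
2. The learned directions need not form an order. Submodularity nevertheless recovers almost all label counts from them, up to a small error.
3. The remaining counts may be huge, but there are few of them. Given their residues modulo a small number, an integer programme finds them exactly.

The paper makes three contributions. (i) For every matroid, we prove the structure theorem and locate an optimum deterministically (Theorems 4.1 and 4.2). (ii) For linear matroids with polynomially many labels and polynomially bounded coefficients and costs, we lower the exponent from $O(m^2\log m)$ to $O(m\log^3m)$, and we allow a convex penalty (Theorem 4.3). (iii) We apply this to exactly balanced routing with caps, and we show that routing is hard already for $(M,K)=(2,3)$ (Section 5).

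These are worst-case complexity results. The gain over dynamic programming is asymptotic and concerns large batches. We do not claim a router that is fast enough for serving.

## 2 Setting and Related Work

### 2.1 Group-Limited Routing

There are $N\ge2$ groups of $L$ experts and $B$ tokens. Following Anonymous (2027), the *pattern* $o\in\mathbb Z^N$ of a route lists how many experts it uses in each group. The set $\mathcal O$ of legal patterns has at most $(NK+1)^M$ members. The value $v_t(o)$ is the highest score of token $t$ on a route with pattern $o$. A routing $(o_t)_t$ has the load vector $Q=\sum_to_t$.

Each token has a *home pattern* $o_t^0$, for example the choice of the model's own router. A *cap* $(S,k_S)$ allows at most $k_S$ tokens of the set $S$ to leave their home patterns. Caps are *nested* if any two of their sets are disjoint or one contains the other. The *loss* of a routing is $\sum_t[v_t(o_t^0)-v_t(o_t)]$.

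### 2.2 Labelled Matroids

Each element of a matroid carries one of $D\ge2$ labels. Label $i$ consists of a weight $a_i\in\mathbb Z^m$, with $\|a_i\|_\infty\le\Delta$ for an integer $\Delta\ge1$, and an integer cost $c_i$. Let $A$ be the matrix with columns $a_i$. For $S\subseteq[D]$, let $f(S)$ be the rank of the elements with labels in $S$, and write $x(S)=\sum_{i\in S}x_i$.

The *count vector* of a basis lists how often it uses each label. By Rado's theorem (Schrijver, 2003), the count vectors form the set

$$\mathcal B=\{x\in\mathbb Z^D:\ x(S)\le f(S)\ \ \forall S\subseteq[D],\quad x([D])=f([D])\}.\tag{1}$$

A *penalty* $\varphi$ on $\mathbb R^m$ equals the maximum of finitely many rational affine functions on a rational polyhedron, and $+\infty$ outside it. The functions and the polyhedron are part of the input. Our problem is

$$\min_{x\in\mathcal B}\ \Phi(x),\qquad \Phi(x)=c^\top x+\varphi(Ax).\tag{2}$$

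Penalties express exact targets, target intervals and a charge for the largest load.

Logarithms have base 2. Let $\kappa$ be the least positive integer with

$$(4\kappa\Delta+1)^m\le2^{\kappa/4},\qquad\text{and put}\qquad T=2^{\kappa\log^2(\kappa D)}.\tag{3}$$

Then $\kappa=O(m\log(2m\Delta))$ and $T=2^{O(m\log^3(2m\Delta D))}$. We write "poly" for a polynomial of absolute degree in the input size. A *linear matroid* is given by a matrix over $\mathbb Q$ or a finite field.

### 2.3 Related Work

Earlier work follows four lines.

(i) **Rounding** takes polynomial time and violates the constraints by an additive amount (Király et al., 2012; Anonymous, 2027).

(ii) **Exact matroid algorithms** for linear matroids take time $(n\Delta)^{O(m)}$ by interpolation (Camerini et al., 1992; Berstein et al., 2008), or $(m\Delta)^{O(m^2)}\mathrm{poly}$ by proximity (Eisenbrand, Rohwedder & Węgrzycki, 2024). Integer programming on (1) has an exponent at least linear in $D$, so it gives no gain once $D\ge m^2$. For matroids given only by an oracle, even one exact constraint admits no pseudo-polynomial algorithm (Doron-Arad et al., 2024).

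(iii) **Integer programmes with interval bounds** have algorithms with a quadratic exponent for linear costs (Eisenbrand & Weismantel, 2020) and for convex functions of $Ax$ (Dadush, Léonard, Rohwedder & Verschae, 2023). Rohwedder & Węgrzycki (2025) obtain $(m\Delta D)^{O(m)}\mathrm{poly}$ for $D$ distinct variables and linear costs. Chen et al. (2026) bring the dependence on $\Delta$ close to $\Delta^{2m}$. These results do not cover rank constraints.

(iv) **Structured integer programmes** cover routing without caps, again with a quadratic exponent (Knop et al., 2020), or with the number of blocks in the base (Jansen et al., 2026). Dhar et al. (2026) enumerate candidate supports of lexicographically least solutions for all right-hand sides at once. Our target-independent list has the same purpose, but it must describe solutions of large support.

We use several known tools. The learning step combines the one-inclusion predictor (Haussler et al., 1994) with boosting (Freund, 1995), as Alon et al. (2021) do for partial concept classes. The bound on the number of free labels is the pigeonhole argument of Eisenbrand & Shmonin (2006). Guessing residues to make a convex combination integral is an idea used by Dadush, Eisenbrand & Rothvoss (2023). The last step uses generic vectors in subspaces (Lovász, 1977) and the method of Camerini et al. (1992).

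## 3 The Algorithm

**Moves and tournaments.** A *move* is an ordered pair $(i,j)$ of distinct labels. It adds $e_i-e_j$ to a count vector. A *tournament* chooses one of $(i,j)$ and $(j,i)$ for every pair of labels. It predicts the counts

$$v_i=f(P_i\cup\{i\})-f(P_i),\qquad P_i=\{j:(i,j)\text{ is chosen}\}.\tag{4}$$

For an acyclic tournament, this is the greedy rule of Edmonds (1970). We also apply it to tournaments with cycles, where $v$ need not lie in $\mathcal B$. A *template* $(F,v)$ consists of such a prediction and a set $F$ of at most $2\kappa$ *free* labels, on which the prediction is ignored.

**Procedure.** Put $R=\kappa D^2$ and $q=2R+1$, and write $\bar F=[D]\setminus F$. For a template, we guess three things: the total error $d\in\mathbb Z^m$ in the weight of the labels in $\bar F$, the total error $\delta\in\mathbb Z$ in their number, and the residues $\rho$ of the free counts modulo $q$. We then solve

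$$\begin{aligned}\min_{u\in\mathbb Z^F}\quad&c_F^\top u+\varphi(A_Fu+A_{\bar F}v_{\bar F}+d)\\ \text{s.t.}\quad&u\equiv\rho\pmod q,\qquad u(F)+v(\bar F)+\delta=f([D]),\\&u(S\cap F)+v(S\setminus F)\le f(S)+R\quad\forall S\subseteq[D].\end{aligned}\tag{5}$$

Ties go to the lexicographically least $u$. The vector $(u,v_{\bar F})$ is a *centre*.

> **Algorithm 1.** Optimal basis of a labelled linear matroid.
>
> 1. List the tournaments of Lemma A.4. Form a template from each of them and each set $F$ with $|F|\le2\kappa$.
> 2. For each template, and all $d,\delta,\rho$ with $\|d\|_\infty\le R\Delta$ and $|\delta|\le R$, solve (5). If it has a finite value, record the centre.
> 3. Around each centre, search a box of radius $\kappa D$ (Lemma A.6).
> 4. Return a basis with the best count vector found.

**Design choices.** The rank constraints in (5) are relaxed by $R$, because the counts in $\bar F$ are known only approximately. The congruence makes this relaxation harmless. If (5) had a better solution than the true one, a $1/q$ step towards it would be integral and would satisfy the unrelaxed constraints.

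**Complexity.** There are $T^{O(1)}$ centres. Each comes from an integer programme in $O(\kappa)$ variables. Only Step 3 needs a representation of the matroid or randomness.

## 4 THEORY

Write $x\prec y$ if $(c^\top x,x_1,\dots,x_D)$ is lexicographically smaller than $(c^\top y,y_1,\dots,y_D)$. This is a total order, and it is invariant under translation. A vector $z\in\mathcal B$ is *efficient* if it is the $\prec$-least $x\in\mathcal B$ with $Ax=Az$. Every attainable load vector has exactly one efficient count vector, and that vector has least cost. All proofs are in Appendix A.

**Theorem 4.1 (One list for all targets).** *For any labelled matroid given by a rank oracle, one can compute $T^{O(1)}$ templates in deterministic time $T^{O(1)}\mathrm{poly}$ with the following property. For every efficient $z$, some listed template $(F,v)$ satisfies*

$$|z_i-v_i|\le\kappa D\qquad\text{for all }i\notin F.$$

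Neither the length of the list nor the error depends on the size of the matroid. The theorem leaves at most $2\kappa$ counts undetermined, and the next result finds them.

**Theorem 4.2 (Locating an optimum).** *For any labelled matroid given by a rank oracle and any penalty, one can compute $T^{O(1)}$ centres in deterministic time $T^{O(1)}\mathrm{poly}$ with the following property. If (2) has a finite value, some centre is within $\ell_\infty$ distance $\kappa D$ of an optimal count vector.*

When $D$ and $\Delta$ are polynomial in $m$, this radius is polynomial in $m$. It replaces the exponential radius of the proximity theorems.

**Theorem 4.3 (Linear matroids).** *Let the matroid be linear. There are randomised algorithms for the following tasks. Each returns a basis or reports failure, and succeeds with probability at least $2/3$ whenever the optimum is finite.*

*(a) With $D$ labels and costs in $\{0,\dots,C\}$, an optimal basis for (2) is found in time $2^{O(\kappa\log^2(\kappa D))}(C+1)^{O(1)}\mathrm{poly}$.*

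*(b) Suppose that there are $D_0$ distinct weights, that the element costs are arbitrary nonnegative rationals, and that $\varphi\ge0$. For $0<\varepsilon\le1$, a basis whose objective is at most $1+\varepsilon$ times the optimum is found in time $2^{O(\kappa\log^2(\kappa D_0/\varepsilon))}\mathrm{poly}$.*

In both parts, the constraints encoded by $\varphi$ hold exactly. Already for feasibility, (a) improves on the exponent $m^2\log(m\Delta)$ whenever $\log(\kappa D)=o(\sqrt m)$. It gives no improvement when all $(2\Delta+1)^m$ possible weights occur.

## 5 Applications

### 5.1 Exact Balance with Caps

The group limit is what keeps the number of labels small. Each pattern has at most $M$ nonzero entries, so rerouting a token changes at most $2M$ loads.

**Corollary 5.1 (Exactly balanced routing).** *Fix a batch, home patterns, any nested caps and a penalty $\varphi$ on the loads. Consider minimising the loss plus $\varphi(Q)$ over the routings that respect the caps.*

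*(a) If the scores lie in $\{0,\dots,C\}$, with $C\ge2$, an optimum is found in randomised time*

$$2^{O\left(N\log(NK)\,(M\log(NK)+\log C)^2\right)}\,\mathrm{poly}.$$

*(b) Let the scores be arbitrary rationals, let every home pattern be a best pattern of its token, and let $\varphi\ge0$. For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation is found in the same time with $2/\varepsilon$ in place of $C$.*

Take no caps, and let $\varphi$ be $0$ on the target intervals and $+\infty$ elsewhere. Then (a) solves the problem of Anonymous (2027) with no allowance. For constant $M$, and for $K$ and $C$ polynomial in $N$, the time is $2^{O(N\log^3N)}\mathrm{poly}$. The penalty $\lambda\max_gQ_g$, with $\lambda\ge0$, instead gives the best trade-off between score and the load of the busiest group.

The hardness proof of Anonymous (2027) lets $K$ and $L$ grow. They can in fact be constant.

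**Proposition 5.2 (Hardness with three experts per token).** *For $(L,M,K)=(3,2,3)$, scores in $\{0,1,2\}$ and no caps, finding the best routing with equal group loads is NP-hard. An algorithm with running time $2^{o(N)}\mathrm{poly}$ would solve three-dimensional matching with $h$ triples in time $2^{o(h)}$.*

Unless three-dimensional matching has a randomised subexponential algorithm, our exponent for this case is therefore optimal up to a factor $O(\log^3N)$.

### 5.2 Degree-Bounded Bases

Király et al. (2012) consider $m$ subsets of the ground set, with each element in at most $k$ of them. A basis must meet each subset in a number of elements between given bounds. They reach the optimal cost while violating the bounds by at most $2k-1$.

Here $\Delta=1$, and there are at most $(m+1)^k$ weights. For linear matroids with costs in $\{0,\dots,C\}$ and $m,C\ge2$, Theorem 4.3(a) reaches the optimal cost with no violation, in randomised time $2^{O(m\log m\,(k\log m+\log C)^2)}\mathrm{poly}$.

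## 6 Conclusion

With few labels, the optimal count vectors of a matroid, after tie-breaking, lie near a short list of low-dimensional coordinate subspaces and their translates. For linear matroids, this gives exact optimisation under $m$ constraints with an exponent nearly linear in $m$. Group-limited routing with a constant group limit and coarsely quantised scores has few labels, and nested caps do not increase the exponent. We leave open whether the same exponent is possible for linear matroids with exponentially many weights, or with arbitrary costs and no approximation.

## A THEORY: SETTING AND PROOFS

### A.1 Open Moves

Fix an efficient vector $z$. The *slack* $s(S)=f(S)-z(S)$ is nonnegative and submodular, and $s(\emptyset)=s([D])=0$. Hence

$$\max\{s(S\cap S'),\,s(S\cup S')\}\le s(S)+s(S').\tag{6}$$

A move $(i,j)$ is *open* if $s(S)\ge\kappa$ for every $S$ that contains $i$ but not $j$. A pair $\{i,j\}$ is *two-way* if both of its moves are open, and *one-way* if exactly one is. Let $F(z)$ be the set of labels that belong to a two-way pair.

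The *sum* of a set of moves is the sum of their vectors $e_i-e_j$. For a set of at most $\kappa$ moves, the sum $w$ of any subset has $\|Aw\|_\infty\le2\kappa\Delta$. By (3), the vector $Aw$ takes at most $2^{\kappa/4}$ values.

**Lemma A.1 (Open moves).**

*(i) If $w$ is the sum of at most $\kappa$ open moves, then $z+w\in\mathcal B$. If also $Aw=0$, then $w\succeq0$.*

*(ii) The open moves of the one-way pairs contain no directed cycle.*

*(iii) $|F(z)|\le2\kappa$.*

*Proof.* (i) We have $w([D])=0$. If $w(S)>0$, one of the moves $(i,j)$ has $i\in S$ and $j\notin S$. Then $s(S)\ge\kappa\ge w(S)$. Thus $z+w$ satisfies (1). If $Aw=0$, efficiency gives $z+w\succeq z$.

(ii) Let $(i,j)$ and $(j,k)$ be open, with $i\ne k$, and let $S$ contain $i$ but not $k$. If $j\notin S$, the first move gives $s(S)\ge\kappa$. Otherwise the second does. So $(i,k)$ is open. It follows that every move on a directed cycle of open moves has an open reverse, and its pair is two-way.

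(iii) Take a spanning forest of the graph of two-way pairs. Suppose that it has at least $\kappa$ edges, and orient $\kappa$ of them arbitrarily. Two of their $2^\kappa$ subsets have sums with the same image under $A$. The difference $w$ of these sums has $Aw=0$. It is nonzero, because the vectors of a forest are linearly independent. Both $w$ and $-w$ are sums of at most $\kappa$ open moves, which contradicts (i). The forest therefore has fewer than $\kappa$ edges, and these edges cover $F(z)$. □

A tournament is *correct for $z$* if it chooses the open move of every one-way pair. Its choices on the other pairs are unrestricted.

**Lemma A.2 (Counts from a tournament).** *If a tournament is correct for $z$, its prediction (4) satisfies $|v_i-z_i|\le\kappa D$ for every $i\notin F(z)$.*

*Proof.* Fix $i\notin F(z)$. No pair containing $i$ is two-way. On each such pair, the move that the tournament does not choose is therefore not open.

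*Upper bound.* For $j\notin P_i\cup\{i\}$, the move $(i,j)$ is not open. Choose $S_j$ with $i\in S_j$, $j\notin S_j$ and $s(S_j)<\kappa$. Let $S$ be the intersection of these sets, or $[D]$ if there are none. Then $i\in S$ and $S\setminus\{i\}\subseteq P_i$, and (6) gives $s(S)\le\kappa D$. By submodularity and (1),

$$v_i\le f(S)-f(S\setminus\{i\})\le z(S)+\kappa D-z(S\setminus\{i\})=z_i+\kappa D.$$

*Lower bound.* For $j\in P_i$, the move $(j,i)$ is not open. Choose $S'_j$ with $j\in S'_j$, $i\notin S'_j$ and $s(S'_j)<\kappa$. Their union $S'$ contains $P_i$, omits $i$, and has $s(S')\le\kappa D$. Hence

$$v_i\ge f(S'\cup\{i\})-f(S')\ge z(S'\cup\{i\})-z(S')-\kappa D=z_i-\kappa D.\qquad\square$$

### A.2 Proof of Theorem 4.1

We build a predictor that depends only on $A$ and $c$.

*Stable orientations.* Let $J$ be a set of at most $\kappa$ pairs of labels. An *orientation* of $J$ chooses one move for each pair. It is *stable* if no nonempty subset of its moves has a sum $w$ with $Aw=0$ and $w\preceq0$. Let $\mathcal H(J)$ be the set of stable orientations. We need two facts.

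First, suppose that $J$ consists of one-way pairs of an efficient $z$. Then its open moves form a stable orientation. Indeed, Lemma A.1(i) excludes $w\prec0$. A nonempty set of moves with sum $0$ contains a directed cycle, which Lemma A.1(ii) excludes.

Second,

$$|\mathcal H(J)|\le2^{\kappa/4}.\tag{7}$$

To prove this, fix a reference orientation of $J$. Map an orientation $\sigma$ to $Aw_\sigma$, where $w_\sigma$ is the sum of the reference moves that $\sigma$ contains. This map takes at most $2^{\kappa/4}$ values. Suppose that $\sigma\ne\sigma'$ have the same image. Then $w=w_\sigma-w_{\sigma'}$ is the sum of the moves of $\sigma$ on the pairs where the two differ, and $-w$ is the corresponding sum for $\sigma'$. We have $Aw=0$, and one of $w$ and $-w$ is $\preceq0$. So $\sigma$ and $\sigma'$ are not both stable.

*The predictor.* Two orientations of $J$ are *neighbours* if they differ on exactly one pair. If every member of a nonempty family has at least $k$ neighbours in it, the family has at least $2^k$ members. This follows by induction: split the family by a pair on which it is not constant, and each member loses at most one neighbour.

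By (7), we can therefore delete the members of $\mathcal H(J)$ one at a time, so that each has at most $\kappa/4$ remaining neighbours when it is deleted. Fix such a deletion order for each $J$ by a deterministic rule.

A *sample* $\sigma$ is an orientation of a set $J_0$ of at most $\kappa-1$ pairs. It defines a tournament $H_\sigma$, which agrees with $\sigma$ on $J_0$. For a pair $p\notin J_0$, consider the two extensions of $\sigma$ to $J_0\cup\{p\}$.

- If exactly one is stable, $H_\sigma$ follows it.
- If both are stable, $H_\sigma$ follows the one deleted later from $\mathcal H(J_0\cup\{p\})$.
- If neither is stable, $H_\sigma$ makes a fixed default choice.

The tournament $H_\sigma$ can be computed in time $2^{O(\kappa)}\mathrm{poly}$.

**Lemma A.3 (A good sample exists).** *Let $z$ be efficient, and let $\mu$ be a probability distribution on its one-way pairs. For some sample $\sigma$, the pairs on which $H_\sigma$ misses the open move have $\mu$-probability at most $1/4$.*

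*Proof.* Draw $p_1,\dots,p_\kappa$ independently from $\mu$. Let $J$ be the set of pairs drawn, and let $\omega\in\mathcal H(J)$ be its orientation by open moves. For each index $k$, let $\sigma_k$ be the restriction of $\omega$ to $\{p_l:l\ne k\}$.

If $p_k$ occurs twice, $H_{\sigma_k}$ is right on $p_k$. Otherwise it is wrong only if the neighbour of $\omega$ across $p_k$ is stable and is deleted after $\omega$. This happens for at most $\kappa/4$ indices $k$. By symmetry, $H_{\sigma_\kappa}$ is wrong on $p_\kappa$ with probability at most $1/4$. Since $p_\kappa$ is independent of $\sigma_\kappa$, some value of $\sigma_\kappa$ has error at most $1/4$. □

**Lemma A.4 (Few tournaments).** *Put $b=12\lceil\log D\rceil+1$. For every efficient $z$, there are samples $\sigma_1,\dots,\sigma_b$ such that the pairwise majority of $H_{\sigma_1},\dots,H_{\sigma_b}$ is correct for $z$. There are $2^{O(\kappa\log^2D)}$ such majority tournaments.*

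*Proof.* If there are no one-way pairs, every tournament is correct. Otherwise give each one-way pair weight 1. In each of $b$ rounds, apply Lemma A.3 to the normalised weights, and double the weight of each pair on which the resulting tournament is wrong.

The final total weight is at most $D^2(5/4)^b$. A pair that is wrong in at least half of the rounds has weight at least $2^{b/2}$. Because $(4\sqrt2/5)^6>2$, we have $2^{b/2}>D^2(5/4)^b$. So no such pair exists, and the majority is correct.

There are at most $D^{2\kappa}$ samples, and hence at most $D^{2\kappa b}$ sequences of samples. □

*Proof of Theorem 4.1.* List all the majority tournaments and compute their predictions (4). Combine each prediction with each of the at most $(D+1)^{2\kappa}$ sets $F$ of size at most $2\kappa$. Let $z$ be efficient. By Lemmas A.1(iii) and A.4, some template combines $F(z)$ with a tournament that is correct for $z$. Lemma A.2 gives the error bound. □

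### A.3 Proof of Theorem 4.2

Assume that (2) has a finite value. Let $z$ be the lexicographically least minimiser of $\Phi$ on $\mathcal B$. Vectors with the same image under $A$ pay the same penalty, so $z$ is efficient. Take the template $(F,v)$ that Theorem 4.1 gives for $z$. Then

$$\sum_{i\in\bar F}|z_i-v_i|\le R.\tag{8}$$

By (8), Step 2 tries the guess

$$d=A_{\bar F}(z_{\bar F}-v_{\bar F}),\qquad\delta=z(\bar F)-v(\bar F),\qquad\rho=z_F\bmod q.$$

**Lemma A.5 (The free counts are recovered exactly).** *For this template and guess, the solution of (5) is $z_F$.*

*Proof.* By (1) and (8), $z_F$ is feasible in (5). The feasible set is finite, because every coordinate is bounded above and their sum is fixed. For a feasible $u$, the objective of (5) equals $\Phi(u,z_{\bar F})-c_{\bar F}^\top z_{\bar F}$.

Suppose that the solution is $u\ne z_F$. Put $z'=(u,z_{\bar F})$ and $w=(z'-z)/q$. The congruence makes $w$ integral, and the equation in (5) gives $w([D])=0$.

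We claim that $z+w\in\mathcal B$. Only sets with $w(S)\ge1$ need checking. By (5) and (8), $z'(S)\le f(S)+2R$. Since $q-1=2R$,

$$(z+w)(S)=z'(S)-(q-1)\,w(S)\le f(S)+2R-2R=f(S).$$

This proves the claim.

Optimality of $u$ gives $\Phi(z')\le\Phi(z)$, and convexity gives

$$\Phi(z+w)\le\Big(1-\frac1q\Big)\Phi(z)+\frac1q\,\Phi(z').$$

If $\Phi(z')<\Phi(z)$, this contradicts the optimality of $z$. If the two values are equal, then $z+w$ is optimal. In that case the tie rule of (5) makes $w$ lexicographically negative, which contradicts the choice of $z$. □

The centre $(z_F,v_{\bar F})$ is therefore recorded, and it is within $\kappa D$ of $z$.

*Running time.* Each template has at most $(2R\Delta+1)^m(2R+1)q^{2\kappa}=2^{O(\kappa\log(\kappa D))}$ guesses. The rank constraints in (5) are equivalent to the $2^{|F|}$ inequalities

$$u(S_0)\le R+\min_{S_1\subseteq\bar F}\big[f(S_0\cup S_1)-v(S_1)\big],\qquad S_0\subseteq F.$$

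Each right-hand side is a submodular minimisation and takes polynomial time (Schrijver, 2003).

Substitute $u=\rho+qu'$, clear denominators, and add one integer variable for the value of $\varphi$. This gives an explicit integer linear programme in at most $2\kappa+1$ variables. Such a programme in $k$ variables is solvable in $k^{O(k)}$ times a polynomial in its size (Kannan, 1987). At most $2\kappa$ further calls break the ties. The total time is $T^{O(1)}\mathrm{poly}$. □

### A.4 Proof of Theorem 4.3

**Lemma A.6 (Searching near a centre).** *Let the matroid be linear, with costs in $\{0,\dots,C\}$, and let $y\in\mathbb Z^D$. In randomised time $(R\Delta)^{O(m)}(C+1)^{O(1)}\mathrm{poly}$, one can return a vector $x\in\mathcal B$ or report failure, with the following guarantee. For any fixed $z\in\mathcal B$ with $\|z-y\|_\infty\le\kappa D$, with probability at least $2/3$ a vector with $\Phi(x)\le\Phi(z)$ is returned.*

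*Proof.* Assume that the representation has $r=f([D])$ rows. Let $V_i$ be the span of the columns with label $i$. Random scalars are drawn from a set of sufficiently large polynomial size, after extending the field if necessary. The extension changes no rank.

*Step 1: generic vectors.* Put $\ell_i=\max\{0,y_i-\kappa D\}$, and fail if $\ell([D])>r$. For each $i$, draw $\ell_i+2\kappa D$ random linear combinations of the columns with label $i$, and give them that label. Call the first $\ell_i$ *mandatory* and the others *optional*. There are $2R$ optional vectors.

Any $r$ independent vectors among those drawn have a count vector in $\mathcal B$, because $\dim\sum_{i\in S}V_i=f(S)$.

Conversely, $\ell_i\le z_i\le\ell_i+2\kappa D$. Select the first $z_i$ vectors of every label. Their determinant is a polynomial of degree at most $r$ in the random coefficients. It is not the zero polynomial, since a basis with count vector $z$ is one possible outcome for unrestricted coefficients. By the Schwartz–Zippel lemma, the selected vectors are independent with probability at least $9/10$.

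*Step 2: contraction.* Fail if the mandatory vectors are dependent. Otherwise pass to the quotient by their span, which has dimension $r'=r-\ell([D])$. Fail if $r'>2R$. Let $Y$ be the $r'\times2R$ matrix of the optional vectors in this quotient. Every set $X$ of $r'$ independent columns of $Y$ completes the mandatory vectors to a basis.

*Step 3: the generating polynomial.* For a column $e$, let $(a_e,c_e)$ be its label, and choose a random scalar $\xi_e$. With variables $t_0$ and $t=(t_1,\dots,t_m)$, the Cauchy–Binet formula gives

$$\det\!\big(Y\,\mathrm{diag}(\xi_e\,t_0^{c_e}t^{a_e})\,Y^\top\big)=\sum_{|X|=r'}\det(Y_X)^2\prod_{e\in X}\xi_e\,t_0^{c_e}t^{a_e}.$$

This Laurent polynomial has at most $(2RC+1)(4R\Delta+1)^m$ monomials. A division-free determinant algorithm computes it within the stated time.

A monomial appears only if some independent $X$ has that cost and weight. Conversely, fix the cost and weight of an independent $X$. The coefficient of their monomial is a nonzero polynomial of degree $r'$ in $\xi$, so it is nonzero with high probability.

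Choose an appearing monomial that minimises $\Phi$ after the cost and weight of the mandatory vectors are added. Then go through the columns once, and delete each one if this monomial still appears without it, using fresh $\xi$ in every test. If no test errs, the remaining columns form an independent set $X$ with the chosen cost and weight. Verify this, and return the count vector of $X$ together with the mandatory vectors. There are $O(R)$ tests, so their total error probability can be kept below $1/10$. □

*Proof of Theorem 4.3(a).* Apply Lemma A.6 to every centre from Theorem 4.2, and keep the best vector returned. All returned vectors lie in $\mathcal B$, so only the call at one good centre needs to succeed. A basis with the resulting count vector is found in polynomial time by intersecting the matroid with a partition matroid (Schrijver, 2003). □

*Proof of Theorem 4.3(b).* Guess the largest element cost $\gamma$ in an optimal basis $X^*$. Delete all costlier elements, and skip the guess if the rank falls. If $\gamma=0$, apply (a) directly.

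Otherwise put $\eta=\varepsilon\gamma/(4n)$. Round each $c_e/\eta$ up to an integer. Round that integer up again, so that it has at most $\lceil\log(4/\varepsilon)\rceil+1$ significant binary digits. After multiplication by $\eta$, the new costs satisfy

$$c_e\le\tilde c_e\le(1+\varepsilon/4)(c_e+\eta).$$

Since $\gamma\le c(X^*)$, we get $\tilde c(X^*)\le(1+\varepsilon/4)^2c(X^*)\le(1+\varepsilon)c(X^*)$. As $\varphi\ge0$, an optimum for $\tilde c$ is a $(1+\varepsilon)$-approximation for $c$.

Now divide the objective by $\eta$ and apply (a). The costs are integers of size $O(n/\varepsilon)$, and there are $O(D_0\varepsilon^{-1}\log(2n/\varepsilon))$ labels. This gives the claimed time, except for a factor $2^{O(\kappa(\log\log n)^2)}$. If $\log n\le\kappa^2$, that factor is $2^{O(\kappa\log^2\kappa)}$. Otherwise $\kappa(\log\log n)^2=O(\log n)$, and the factor is polynomial. □

### A.5 Proof of Corollary 5.1

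Create an element $(t,o)$ for every token $t$ and every pattern $o\ne o_t^0$. It has weight $o-o_t^0$ and cost $v_t(o_t^0)-v_t(o)$. Add $B$ dummy elements of weight and cost zero. Call a set independent if it has

- at most one element of each token;
- at most $k_S$ elements of the tokens in $S$, for each cap $(S,k_S)$;
- at most $B$ elements in total.

These bounds are on a laminar family of sets, so they define a matroid. Its rank is $B$. A basis specifies a routing that respects the caps, padded with dummies, and every such routing arises in this way. The cost of the basis is the loss of the routing, and its weight is $Q-\sum_to_t^0$.

This matroid is built from free matroids by direct sums and truncations. Each truncation can be implemented by multiplying with a random matrix over a large finite field (Marx, 2009). This gives a correct representation with high probability, and it never makes a dependent set independent. We fail if the representation has rank below $B$.

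We have $m=N$, $\Delta=K$ and at most $(NK+1)^{2M}$ weights. The ground set has $B|\mathcal O|$ elements, and polynomial factors in $|\mathcal O|$ fit within the stated bounds.

For (a), add $KC$ to every cost. This shifts the costs of all bases equally and leaves integer costs in $[0,2KC]$. Then $\kappa=O(N\log(NK))$ and $\log(\kappa D)=O(M\log(NK)+\log C)$, and Theorem 4.3(a) applies.

For (b), the costs are nonnegative because the home patterns are best patterns, and Theorem 4.3(b) applies. A constant number of repetitions gives success probability at least $2/3$ in both parts. □

### A.6 Proof of Proposition 5.2

We combine the scheduling reduction of Lenstra et al. (1990) with the anchor group and filler tokens of Anonymous (2027).

Take an instance of three-dimensional matching with sets $X,Y,Z$ of size $k$ and with $h$ triples. We may assume that every element lies in a triple. Create one group per triple and one anchor group, so $N=h+1$. Unspecified scores are zero.

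*Small and large tokens.* For each element of $Y\cup Z$, create a small token. It scores 2 on two anchor experts, and 1 on all experts of the triples that contain the element. It attains its best score, 5, exactly by sending two assignments to the anchor and one to such a triple.

For each $x\in X$ that lies in $d_x$ triples, create $d_x-1$ large tokens. Each scores 2 on one anchor expert, and 1 on all experts of the triples that contain $x$. Because $M=2$, it attains its best score, 4, exactly by sending one assignment to the anchor and two to a single such triple.

There are $n_0=h+k$ of these tokens. On best routes they put $2h$ assignments on the triples and $3n_0-2h$ on the anchor.

*Fillers.* Put $\tau=3n_0+3$. Fillers supply $\tau-2$ assignments to each triple and $2h+3$ to the anchor. These demands are all at least 3, and their total $N\tau-3n_0$ is divisible by 3.

List the demanded assignments group by group, and divide the list into runs of three. Each run meets at most two groups. For each run, create a token that scores 1 on exactly three experts, placed in the groups as the run prescribes. This is its only best route. The batch now has $N\tau/3$ tokens, so equal loads mean a load of $\tau$ on every group.

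*Equivalence.* A routing with equal loads gives every token its best score exactly when the small and large tokens, on best routes, put two assignments on every triple, and the fillers take their best routes.

In that case, the large tokens of $x$ fill all but one of the triples containing $x$. The remaining triple must receive the small tokens of both of its other elements. Each small token is used once, so the $k$ remaining triples form a perfect matching. Conversely, a perfect matching gives such a routing.

The construction has polynomial size and $N=h+1$, which proves both claims. □
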